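# Entropy Makes Nash's Symmetry Theorem Robust in Common-Payoff and Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of Nash's theorem on symmetric equilibria survives when the symmetries of a game hold only approximately. Call a relabeling of players and actions a $\delta$-symmetry if it changes no payoff by more than $\delta$. We ask for the largest $\delta$ such that every game with $m$ actions per player has an $\epsilon$-Nash equilibrium which every $\delta$-symmetry moves by at most $\epsilon$. For a fixed number of players and fixed small $\epsilon$, there are three regimes. The answer is $\Theta(1/\log m)$ in two-player zero-sum and two-player common-payoff games. In common-payoff games with three or more players it is an inverse power of $\log m$, with an exponent that grows polynomially in $1/\epsilon$. In general-sum games it is $\Theta(1/m)$, already with two players. The logarithmic guarantees come from making quantitative an argument of Forkel et al., in which entropy produces equivariance without knowledge of the symmetry group.

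## 1 Introduction

Nash [1] proved that every finite game has an equilibrium which is invariant under all of its symmetries. This theorem underlies the symmetry axiom in equilibrium selection [5] and the use of symmetries in zero-shot coordination [4]: players who share no labels cannot agree on how to break a symmetry, and the theorem says that they do not have to.

Exact symmetries disappear as soon as payoffs are perturbed. For an example from [3], consider the game with common payoff matrix
$$\operatorname{diag}(10,\;11.9,\;12,\;12.1).$$
No symmetry distinguishes or relates the last three actions, so Nash's theorem allows the players to coordinate on any one of them. Players who know the payoffs only roughly cannot tell these actions apart, and have good reason to choose the first action instead [6].

Tewolde et al. [3, Section 1.3] expect the theory of symmetry-respecting equilibria to extend to such situations, and leave a general treatment of approximate symmetries open. The first question is one of existence: **does every game have an approximate equilibrium which approximately respects all of its approximate symmetries?** The difficulty is that approximate symmetries do not form a group. Their errors add up under composition, so a game can be far from every game in which they are exact.

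**Our positive contribution:** We formulate this question quantitatively and answer it. Our starting point is a result of Forkel et al. [2]. They show that strong entropy regularization makes the learned policy unique, and deduce that it is equivariant because its relabeled copies solve the same equations. This argument considers one symmetry at a time and never uses the group structure, so it can be adapted to approximate symmetries. In zero-sum and common-payoff games we obtain equilibria which respect all symmetries whose error is at most an inverse power of $\log m$.

**Our negative contribution:** We construct games which show that these guarantees have the right form. They also reveal two separations: three-player teams tolerate much smaller errors than two-player teams, and general-sum games tolerate only errors of order $1/m$.

## 2 Background

**Games:** A game has $n\ge2$ players, disjoint action sets $\mathcal A^i$ of size at most $m$, where $m\ge 2$, and payoffs $u^i:\prod_j\mathcal A^j\to[0,1]$. It is *common-payoff* if all $u^i$ equal one function $u$. A two-player game is *zero-sum* if $u^1+u^2=1$.

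We view a joint policy $\pi=(\pi^1,\dots,\pi^n)$ of independent mixed strategies as a vector indexed by $\mathcal A=\bigcup_i\mathcal A^i$, and write $\Pi$ for the set of joint policies. We set $\|\pi-\rho\|:=\max_i\mathrm{TV}(\pi^i,\rho^i)$, where TV is the total variation distance.

For $a\in\mathcal A^i$ let $Q_\pi(a):=u^i(a,\pi^{-i})$. The regret of player $i$ is $\max_{a\in\mathcal A^i}Q_\pi(a)-u^i(\pi)$, and $\pi$ is an *$\epsilon$-Nash equilibrium* if every regret is at most $\epsilon$. The sum of the regrets is
$$\mathrm{Reg}(\pi)=\max_{\sigma\in\Pi}\langle Q_\pi,\sigma-\pi\rangle .$$

**Approximate symmetries:** As in [1, 3], a relabeling may permute players as well as actions.

**Definition 2.1 ($\delta$-symmetry).** A *relabeling* is a bijection $\phi$ of $\mathcal A$ which maps each $\mathcal A^i$ onto some $\mathcal A^{\phi(i)}$. It acts on joint actions $\mathbf a$ in the natural way, and on vectors by $(\phi v)(\phi a)=v(a)$. Its *defect* is
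$$\mathrm{def}(\phi):=\max_{i,\mathbf a}\big|u^{\phi(i)}(\phi\mathbf a)-u^i(\mathbf a)\big|.$$
The set of *$\delta$-symmetries* is $\Phi_\delta:=\{\phi:\mathrm{def}(\phi)\le\delta\}$.

From the definitions, $\Phi_\delta$ is closed under inverses, $\Phi_s\Phi_t\subseteq\Phi_{s+t}$, and
$$\|\phi Q_\pi-Q_{\phi\pi}\|_\infty\le\mathrm{def}(\phi),\qquad\|Q_\pi-Q_\rho\|_\infty\le(n-1)\|\pi-\rho\|.\tag{1}$$

**Definition 2.2 (Tolerance).** A joint policy $\pi$ is *$(\delta,\epsilon)$-equivariant* if $\|\phi\pi-\pi\|\le\epsilon$ for all $\phi\in\Phi_\delta$. The *tolerance* $\delta^*(m,\epsilon)$ of a class of games is the supremum of all $\delta$ such that every game in the class with at most $m$ actions per player has a $(\delta,\epsilon)$-equivariant $\epsilon$-Nash equilibrium.

By Nash's theorem, $\delta=0$ is always admissible.

**Entropy and cross-play:** Let $\mathrm{Ent}(\pi)\in[0,n\log m]$ be the sum of the entropies of the $\pi^i$. For $\alpha>0$, the entropy regularized best response $\Lambda_\alpha(\pi)$ gives each player the softmax of $Q_\pi/\alpha$ on her actions [8]. We use two standard facts. This response loses at most $\alpha\log m$ compared with a best response, and the TV distance between two softmax distributions is at most the sup-distance between their logits.

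In a two-player common-payoff game, the *cross-play* return [4, 2] is the symmetric bilinear form
$$J_{\rm XP}(\pi,\rho):=\tfrac12\big[u(\pi^1,\rho^2)+u(\rho^1,\pi^2)\big]=\tfrac12\langle Q_\pi,\rho\rangle .$$
It satisfies
$$|J_{\rm XP}(\phi\pi,\phi\rho)-J_{\rm XP}(\pi,\rho)|\le\mathrm{def}(\phi),\qquad \mathrm{Reg}(\pi)=2\max_\sigma J_{\rm XP}(\pi,\sigma)-2J_{\rm XP}(\pi,\pi).\tag{2}$$

## 3 Why entropy leads to equilibria that respect approximate symmetries

We prove the following theorem in Appendices A and B. We have not optimized the constants.

**Theorem 3.1.** *Let $c=10^{-9}$. The tolerance satisfies the bounds below. The lower bounds hold for all $\epsilon\in(0,1]$ and $m\ge2$. The upper bounds hold for $\epsilon\le c$ and all $m$ which are large enough in terms of $\epsilon$.*

| | Class of games | $\delta^*(m,\epsilon)\ge$ | $\delta^*(m,\epsilon)\le$ |
|---|---|---|---|
| (a) | zero-sum, $n=2$ | $\epsilon^2/\log m$ | $5\epsilon/\lfloor\log_2m\rfloor$ |
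| (b) | common-payoff, $n=2$ | $e^{-100/\epsilon^2}/\log m$ | $e^{-c/\epsilon}/\log m$ |
| (c) | common-payoff, $n\ge3$ | $\epsilon\,(1+\log m)^{-16n^2/\epsilon^2}$ | $(\log m)^{-c/\epsilon}$ |
| (d) | all games, $n\ge2$ | $\epsilon/(2n^2m)$ | $\epsilon/(cm)$ |

The difference between $\log m$ and $m$ matters in sequential problems. If an agent in a Dec-POMDP has $h$ local histories with $k$ actions each, she has $m=k^h$ pure policies. For fixed $n$ and $\epsilon$, the guarantees in (b) and (c) are then inverse polynomial in the size of her policy table, whereas the one in (d) is exponentially small.

**From uniqueness to a Lipschitz bound:** In a zero-sum game, $\Lambda_\alpha$ has a unique fixed point $\pi$ for every $\alpha>0$. Its copy $\phi\pi$ solves the same equations up to an error of $\mathrm{def}(\phi)$, and the proof of uniqueness then gives $\|\phi\pi-\pi\|\le\mathrm{def}(\phi)/\alpha$. This yields (a).

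In a common-payoff game uniqueness fails for small $\alpha$. However, each regularized response amplifies asymmetry by at most a logarithmic factor, and boundedly many responses lead from the uniform policy to an $\epsilon$-Nash equilibrium. This yields (c). Neither construction needs to know $\Phi_\delta$.

**Entropy as a budget:** If $\phi$ moves $\pi$ noticeably, then $(\pi+\phi\pi)/2$ has noticeably more entropy than $\pi$. Hence $O(\log m)$ such averaging steps make any policy nearly equivariant. For (b) we need an equilibrium which survives these steps. We find one by maximizing the worst-case cross-play return against relabeled copies and applying the minimax theorem. The factor $\log m$ is then paid only once.

**Why this does not work with three players:** Suppose that three players choose points $z_1,z_2,z_3\in\mathbb R^d$, and that exact symmetries force their directions to be random. Then $\langle z_2-z_1,z_3-z_1\rangle$ is a very accurate estimate of $|z_1|^2$, although it is invariant under translations. A translation invariant payoff can therefore reward a player for being closer to the origin than her partners by a power of $d$. A bounded common payoff has room for about $1/\epsilon$ such rewards, which gives the upper bound in (c).

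**Greedification in general-sum games:** Without a common payoff, every player can have a constant incentive to concentrate further, at every scale. This leads to the upper bound in (d). The matching lower bound uses greedification as in [2], with nearly equal $Q$-values treated as ties. It produces an exactly invariant policy by solving at most $nm$ approximate Brouwer problems, again without knowing $\Phi_\delta$.

**Limitations:** The bounds in (d) match up to a constant for fixed $n$. In (a) to (c) the powers of $\epsilon$ differ between the two columns. The proof of (b) establishes existence but gives no efficient algorithm.

## 4 Related Work

Tewolde et al. [3] determine the complexity of finding equilibria which respect a given set of exact symmetries. For two-player zero-sum games they use convex optimization to respect all exact symmetries without computing them. Part (a) extends this to approximate symmetries, and the construction in (d) avoids computing symmetries in all games. Forkel et al. [2] treat exact symmetries and entropy coefficients above a threshold, where the policy need not be close to an equilibrium.

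Emmons et al. [7] and Yardim and He [9] study games which are close to a single game with a known symmetry group. We make no such assumption. We know of no earlier bounds on the tolerance, beyond the one of order $\epsilon/m^n$ for fixed $n$ that follows by averaging the payoffs over the generated group.

Several of our tools are borrowed. Strong monotonicity of regularized zero-sum games is standard [10], as is the progress of logit responses in potential games [11]. Softmax rules were used to treat similar inputs similarly in [12]. The link between small entropy increments and almost invariance comes from random walks on groups [13]. The value used in (b) is a worst-case version of other-play [4], and the mixing step there resembles the argument of [7]. The subspace enlargement in (d) is modeled on the folding technique of [14].

## 5 Conclusion

Nash's symmetry theorem is not stable independently of the size of the game. In zero-sum and common-payoff games, entropy limits the loss to powers of $\log m$, while in general-sum games the loss is linear in $m$. It remains open whether the rate in (b) can be attained in polynomial time.

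## Appendix A: Proof of the lower bounds in Theorem 3.1

We begin with two lemmas. For $t\ge0$ let $B_t(\pi)$ be the convex hull of $\{\phi\pi:\phi\in\Phi_t\}$. If $\rho\in B_t(\pi)$, then $B_s(\rho)\subseteq B_{s+t}(\pi)$.

**Lemma A.1.** *Let $s=2n\delta\epsilon^{-2}\log m$. For every $\pi\in\Pi$, the set $B_s(\pi)$ contains a $(\delta,\epsilon)$-equivariant joint policy.*

*Proof.* For distributions $p,q$ with midpoint $r$, Pinsker's inequality gives
$$\mathrm{Ent}(r)-\tfrac12\mathrm{Ent}(p)-\tfrac12\mathrm{Ent}(q)=\tfrac12\mathrm{KL}(p\|r)+\tfrac12\mathrm{KL}(q\|r)\ge\tfrac12\mathrm{TV}(p,q)^2 .$$
Start from $\rho=\pi$. As long as some $\phi\in\Phi_\delta$ has $\|\phi\rho-\rho\|>\epsilon$, replace $\rho$ by $(\rho+\phi\rho)/2$. Since $\mathrm{Ent}(\phi\rho)=\mathrm{Ent}(\rho)$, each step raises the entropy by more than $\epsilon^2/2$. Thus the process stops after $k\le2n\epsilon^{-2}\log m$ steps, at a point of $B_{k\delta}(\pi)$. ∎

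**Lemma A.2.** *In a two-player common-payoff game, define the nonincreasing function*
$$V(t):=\max_{\pi\in\Pi}\min_{\phi\in\Phi_t}J_{\rm XP}(\pi,\phi\pi)\in[0,1].$$
*For every $t\ge0$ there is a $\rho\in\Pi$ such that all $\rho'\in B_t(\rho)$ satisfy*
$$\mathrm{Reg}(\rho')\le7t+4\sqrt{V(t)-V(4t)}.$$

*Proof.* Let $\pi$ attain $v:=V(4t)$. By the minimax theorem on $B_t(\pi)\times\Pi$, there are $\rho\in B_t(\pi)$, $\sigma^*\in\Pi$ and $w\in[0,1]$ with
$$J_{\rm XP}(\rho,\sigma)\le w\le J_{\rm XP}(\phi\pi,\sigma^*)\qquad\text{for all }\sigma\in\Pi,\ \phi\in\Phi_t.\tag{3}$$

We first bound $w$. By (2) and (3), every $\phi\in\Phi_t$ satisfies
$$J_{\rm XP}(\pi,\phi\sigma^*)\ge J_{\rm XP}(\phi^{-1}\pi,\sigma^*)-t\ge w-t.$$
Suppose that $\Delta:=w-t/2-v$ is positive. Put $\lambda=\Delta/2\le1/2$ and $\tau=(1-\lambda)\pi+\lambda\sigma^*$. Payoffs are nonnegative, so for every $\phi\in\Phi_t$ we have
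$$
\begin{aligned}
J_{\rm XP}(\tau,\phi\tau)&\ge(1-\lambda)^2v+2\lambda(1-\lambda)(v+\Delta)\\
&=(1-\lambda^2)v+2\lambda(1-\lambda)\Delta\;\ge\; v+\Delta^2/4 .
\end{aligned}
$$
Hence $V(t)\ge v+\Delta^2/4$. Whatever the sign of $\Delta$, we conclude that
$$w\le v+t/2+2\sqrt{V(t)-v}.\tag{4}$$

Now let $\rho'\in B_t(\rho)\subseteq B_{2t}(\pi)$. For $\phi\in\Phi_t$ we have $J_{\rm XP}(\phi\rho,\sigma)\le J_{\rm XP}(\rho,\phi^{-1}\sigma)+t\le w+t$, so
$$\max_\sigma J_{\rm XP}(\rho',\sigma)\le w+t .$$
For $\phi,\psi\in\Phi_{2t}$ we have $J_{\rm XP}(\phi\pi,\psi\pi)\ge J_{\rm XP}(\pi,\phi^{-1}\psi\pi)-2t\ge v-2t$, so
$$J_{\rm XP}(\rho',\rho')\ge v-2t .$$
Thus $\mathrm{Reg}(\rho')\le2(w-v+3t)$ by (2), and (4) gives the claim. ∎

We now prove the four lower bounds.

*Proof of (a).* Let $\alpha=\epsilon/\log m$, and let $\pi$ be a fixed point of $\Lambda_\alpha$, which exists by Brouwer's theorem. Then $\pi$ is an $\epsilon$-Nash equilibrium.

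Let $\rho=\phi\pi$ and $\ell_i=\|\pi^i-\rho^i\|_1$. Up to an additive constant on each $\mathcal A^i$, we have $\alpha\log\pi=Q_\pi$ and $\alpha\log\rho=\phi Q_\pi$. Since the game is zero-sum, $\langle\pi-\rho,Q_\pi-Q_\rho\rangle=0$. Pinsker's inequality and (1) therefore give
$$\alpha(\ell_1^2+\ell_2^2)\le\alpha\langle\pi-\rho,\log\pi-\log\rho\rangle=\langle\pi-\rho,Q_\rho-\phi Q_\pi\rangle\le\mathrm{def}(\phi)(\ell_1+\ell_2).$$
Hence $\|\phi\pi-\pi\|=\frac12\max_i\ell_i\le\mathrm{def}(\phi)/\alpha$. This is at most $\epsilon$ when $\mathrm{def}(\phi)\le\epsilon^2/\log m$. ∎

*Proof of (b).* Let $\delta=e^{-100/\epsilon^2}/\log m$, $s=4\delta\epsilon^{-2}\log m$ and $K=\lceil64/\epsilon^2\rceil$. By telescoping, some $t\in\{s,4s,\dots,4^{K-1}s\}$ has $V(t)-V(4t)\le1/K$. Moreover,
$$t\le4^K\epsilon^{-2}e^{-100/\epsilon^2}\le4\epsilon^{-2}e^{-11/\epsilon^2}\le\epsilon/14 .$$
Take $\rho$ from Lemma A.2. By Lemma A.1 there is a $(\delta,\epsilon)$-equivariant $\rho'\in B_s(\rho)\subseteq B_t(\rho)$. It satisfies $\mathrm{Reg}(\rho')\le7t+4/\sqrt K\le\epsilon$. ∎

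*Proof of (c).* Let $\alpha=\epsilon/(2n\log m)$ and $\lambda=\epsilon/(4n^2)$. Let $\pi_0$ be uniform, and set
$$\pi_{k+1}=(1-\lambda)\pi_k+\lambda\Lambda_\alpha(\pi_k).$$
By multilinearity, the second derivative of $x\mapsto u((1-x)\pi+x\sigma)$ on $[0,1]$ is at most $2n^2$ in absolute value. Thus, as long as $\mathrm{Reg}(\pi_k)>\epsilon$,
$$u(\pi_{k+1})-u(\pi_k)\ge\lambda\big(\mathrm{Reg}(\pi_k)-n\alpha\log m\big)-n^2\lambda^2>\frac{\epsilon^2}{16n^2}.$$
Hence $\mathrm{Reg}(\pi_k)\le\epsilon$ for some $k\le16n^2/\epsilon^2$.

Fix $\phi\in\Phi_\delta$ and let $e_k=\|\phi\pi_k-\pi_k\|$, so that $e_0=0$. By (1), $\|\phi Q_{\pi_k}-Q_{\pi_k}\|_\infty\le n(\delta+e_k)$. Therefore
$$\delta+e_{k+1}\le(1+\lambda n/\alpha)(\delta+e_k)\le(1+\log m)(\delta+e_k).$$
It follows that $e_k\le\delta(1+\log m)^k$, which proves (c). ∎

*Proof of (d).* Let $\delta=\epsilon/(2n^2m)$. We maintain a linear subspace $Z\subseteq\mathbb R^{\mathcal A}$ whose vectors are fixed by all of $\Phi_\delta$. Initially $Z$ is spanned by the uniform joint policy.

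In each round, choose $\pi\in Z\cap\Pi$ with $\langle Q_\pi,\sigma-\pi\rangle\le\epsilon/2$ for all $\sigma\in Z\cap\Pi$. Such a $\pi$ exists by Brouwer's theorem, applied to the Euclidean projection of $\pi+Q_\pi$ onto $Z\cap\Pi$. By (1),
$$|Q_\pi(\phi a)-Q_\pi(a)|\le\delta\qquad\text{for all }a\in\mathcal A,\ \phi\in\Phi_\delta .$$
Sort $\mathcal A$ by $Q_\pi$, and cut the list into blocks wherever consecutive values differ by more than $\delta$. Every $\phi\in\Phi_\delta$ preserves every block, and $Q_\pi$ varies by at most $nm\delta$ within a block.

Let $\hat\pi^i$ be uniform on the actions of player $i$ in the highest block that meets $\mathcal A^i$. Then $\hat\pi$ is fixed by $\Phi_\delta$, and
$$\mathrm{Reg}(\pi)\le\langle Q_\pi,\hat\pi-\pi\rangle+n^2m\delta .$$
If $\hat\pi\in Z$, the right-hand side is at most $\epsilon$, and $\pi$ is the desired equilibrium. Otherwise we add $\hat\pi$ to $Z$ and repeat. The dimension of $Z$ grows each time, so there are at most $nm$ rounds. ∎

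## Appendix B: Proof of the upper bounds in Theorem 3.1

Throughout, $\epsilon\le10^{-9}$. We may add players with a single action, so it suffices to treat the smallest $n$ in each row.

Let $C_R=\{-R,\dots,R\}$, with addition modulo $2R+1$. We use the following observation, which holds because the TV distance is at least the difference between the largest and the smallest mass on a cycle.

$(*)$ If a permutation moves a distribution by at most $\epsilon$, then every point on a cycle of length $M$ has mass at most $\epsilon+1/M$.

For the first lemma, each player chooses a point $z_i\in C_R^d$. Differences are reduced into $C_R^d$ before Euclidean norms and inner products are taken. We write $z^{i\to0}$ for the joint action $z$ with $z_i$ replaced by $0$. Let $G$ be the group of signed coordinate permutations, and let $\tau$ be the translation by the first unit vector. Both act on all players simultaneously.

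**Lemma B.1.** *Let $n\in\{2,3\}$, and let $\kappa>0$ satisfy $3/(\kappa^2d)+1/R\le\epsilon$. Let $P:(C_R^d)^n\to[0,1]$ be invariant under $G$ and $\tau$. Suppose that*
$$\sum_i\big[P(z)-P(z^{i\to0})\big]\ge60\epsilon\tag{5}$$
*for every $z\ne0$ which satisfies*
$$|z_i|<R/2\quad\text{and}\quad|\langle z_i,z_j\rangle|\le\kappa|z_i||z_j|\qquad\text{for all }i\ne j.\tag{6}$$
*Consider the game with common payoff*
$$u(z)=1-\tfrac1{13}\Big(P(z)+4\sum_i\min\{1,2|z_i|/R\}\Big).$$
*Then $G\cup\{\tau\}\subseteq\Phi_{2/R}$, and every $\pi$ with $\mathrm{Reg}(\pi)\le3\epsilon$ is moved by more than $\epsilon$ by some element of $G\cup\{\tau\}$.*

*Proof.* The elements of $G$ have defect $0$. The map $\tau$ changes each $|z_i|$ by at most $1$, so its defect is at most $24/(13R)$.

Suppose that no element of $G\cup\{\tau\}$ moves $\pi$ by more than $\epsilon$. Then each $\pi^i$ is within $\epsilon$ of its average over $G$. For fixed $x,y$ and uniformly random $g\in G$ we have $\mathbb E\langle gx,y\rangle^2=|x|^2|y|^2/d$. By independence and Markov's inequality, each pair of players violates the second condition in (6) with probability at most $\epsilon+1/(\kappa^2d)$. By $(*)$, $z=0$ has probability at most $\epsilon+1/R$. The union $F$ of these events thus has probability at most $5\epsilon$.

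Let $D(z)=13\sum_i[u(z^{i\to0})-u(z)]$. We always have $D\ge-3$. If some $|z_i|\ge R/2$, then $D\ge4-3=1$. Together with (5), this gives $D\ge60\epsilon$ outside $F$. Therefore
$$13\,\mathrm{Reg}(\pi)\ge\mathbb E_\pi D\ge60\epsilon-(60\epsilon+3)\,5\epsilon\ge40\epsilon,$$
and so $\mathrm{Reg}(\pi)>3\epsilon$. ∎

For the second lemma, an action is a pair $(s,z)\in\{\mathsf L,\mathsf H\}\times C_R$ of a type and a position. Write $z\succ z'$ if $z-z'$, reduced into $C_R$, is positive. Let $p(z)=8|z|/R$ and
$$U\big((s,z),(s',z')\big)=W_{ss'}(z,z')-10\cdot\mathbf 1\{s=s'\}-p(z)\in[-20,1],$$
where
$$W_{\mathsf{LL}}=\mathbf 1\{z\succ z'\},\quad W_{\mathsf{LH}}=-2\cdot\mathbf 1\{z\succ z'\},\quad W_{\mathsf{HH}}=\mathbf 1\{z'\succ z\},\quad W_{\mathsf{HL}}=-2\cdot\mathbf 1\{z'\succ z\}.$$

**Lemma B.2.** *Let $\gamma=1/100$. Let $x$ be a distribution on actions such that every action in its support is within $\gamma$ of maximizing $U(\cdot,x)$. Then $x$ gives mass more than $\gamma$ to some position.*

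*Proof.* Suppose not. Comparing $(s,z)$ with $(s,0)$ shows that $p(z)\le3+\gamma$ on the support. Hence all positions in the support satisfy $|z|<R/2$, and on this range $\succ$ is the usual order.

Let $\ell$ and $h$ be the measures on positions given by the two types, and let $|\ell|$ and $|h|$ be their total masses. An $\mathsf L$-action earns at most $1-10|\ell|$, while $(\mathsf H,0)$ earns at least $-2-10|h|$. This forces $|h|\ge1/3$, and likewise $|\ell|\ge1/3$.

Up to additive constants, the payoffs of the two types at a position $|z|<R/2$ are
$$f(z)=\ell(-\infty,z)-2h(-\infty,z)-p(z),\qquad g(z)=h(z,\infty)-2\ell(z,\infty)-p(z).$$
Let $a_0\le a_1$ be the extreme points of the support of $\ell$, and $b_0\le b_1$ those of $h$. We claim that
$$(\ell+h)[b_0,a_1]\le6\gamma.\tag{7}$$
This is clear if $b_0\ge a_1$. Otherwise,
$$-2\gamma\le f(a_1)-f(b_0)+g(b_0)-g(a_1)\le-(\ell+h)(b_0,a_1)+\ell\{b_0\}+h\{a_1\}.$$
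So the open interval has mass at most $4\gamma$, and (7) follows.

By (7), $f(a_1)\ge1/3-13\gamma-p(a_1)$. On the other hand, $f(a_1)-\gamma\le f(a_0)\le-p(a_0)$. Hence $|a_1|>|a_0|$, which implies $a_1>0$. The same argument for $g$ gives $b_0<0$. But then (7) yields
$$f(0)\ge1/3-18\gamma>\gamma\ge f(a_0)+\gamma,$$
which contradicts the assumption on the support. ∎

We now prove the four upper bounds.

*Proof of (a).* Let $d=\lfloor\log_2m\rfloor$. Player 1 chooses a string in $\{0,1\}^d$ and receives $5\epsilon$ times its fraction of ones. Player 2 has a single action. In an $\epsilon$-Nash equilibrium, some coordinate is $0$ with probability at most $1/5$. Flipping this coordinate has defect $5\epsilon/d$ and moves the policy by at least $3/5$. ∎

*Proof of (b).* In Lemma B.1 take $n=2$, $\kappa=1/30$, $d=\lceil5400/\epsilon\rceil$, $R=\lfloor e^{1/(400\epsilon)}\rfloor$ and
$$P(z)=\frac{\log(1+|z_1-z_2|^2)}{\log(1+dR^2)}.$$
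Let $z\neq0$ satisfy (6), say with $|z_1|\ge|z_2|$, so that $|z_1|\ge1$. With $N=|z_1|^2+|z_2|^2$ we have
$$1+|z_1-z_2|^2\ge\tfrac{29}{30}(1+N),\qquad 1+N\ge1+|z_1|^2,\qquad1+N\ge\tfrac32(1+|z_2|^2).$$
Hence the left-hand side of (5) is at least
$$\frac{\log\frac32+2\log\frac{29}{30}}{\log(1+dR^2)}\ge\frac{1/3}{1/(180\epsilon)}=60\epsilon,$$
and the lemma applies. The resulting game has $m_0=(2R+1)^d$ actions per player, where $\log m_0\le15/\epsilon^2$.

Now let the players play $k=\lfloor\log m/\log m_0\rfloor$ copies of this game at once and receive the average payoff. The total regret of a joint policy is the average of the total regrets of its $k$ marginals. So in an $\epsilon$-Nash equilibrium, some marginal has total regret at most $2\epsilon$.

By Lemma B.1, a relabeling of that copy alone moves the marginal, and hence the joint policy, by more than $\epsilon$. Its defect in the averaged game is at most $2/(Rk)$, which for $m\ge m_0$ is at most $e^{-c/\epsilon}/\log m$. ∎

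*Proof of (c).* In Lemma B.1 take $n=3$ and
$$K=\Big\lfloor\frac1{1500\epsilon}\Big\rfloor-1,\qquad d=\lfloor\sqrt{\log m}\rfloor,\qquad R=d^K,\qquad\kappa=d^{-1/4}.$$
For large $m$ we have $(2R+1)^d\le m$, $\kappa\le1/3$ and $3/(\kappa^2d)+1/R\le\epsilon$. For $\{i,j,k\}=\{1,2,3\}$ define
$$S_i=|\langle z_j-z_i,z_k-z_i\rangle|+3\kappa\Big(1+\sum_{a<b}|z_a-z_b|^2\Big)\in[3\kappa,\,5dR^2],$$
and let
$$P(z)=\frac{\sum_i\log(S_i/(3\kappa))}{6(K+1)\log d}\in[0,1].$$

Let $z$ satisfy (6), and let $N=\sum_i|z_i|^2$. Then $\sum_{a<b}|\langle z_a,z_b\rangle|\le\kappa N$. Thus the inner product in $S_i$ is within $\kappa N$ of $|z_i|^2$, and the sum of squared distances is within $2\kappa N$ of $2N$. It follows that
$$T_i\le S_i\le3T_i,\qquad\text{where }T_i:=|z_i|^2+3\kappa(1+N).\tag{8}$$

Replacing a point by $0$ preserves (6) and increases no $T_i$. If $z\ne0$ and $z_j$ has the largest norm, then replacing $z_j$ by $0$ takes $T_j$ from at least $|z_j|^2$ to at most $3\kappa(1+2|z_j|^2)\le9\kappa|z_j|^2$. By (8), the left-hand side of (5) is therefore at least
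$$\frac{\log(1/(9\kappa))-9\log3}{6(K+1)\log d}.$$
As $d\to\infty$ this tends to $1/(24(K+1))\ge62.5\,\epsilon$. So for large $m$ the lemma applies, and
$$\delta^*(m,\epsilon)\le2d^{-K}\le(\log m)^{-K/3}\le(\log m)^{-c/\epsilon}.\qquad∎$$

*Proof of (d).* Let $R=\lfloor(m-2)/4\rfloor\ge100$. Give each of two players a copy of $\{\mathsf L,\mathsf H\}\times C_R$, and set
$$u^1(a,b)=10^7\epsilon\,\big(U(a,b)+20\big),\qquad u^2(a,b)=u^1(b,a).$$
These payoffs lie in $[0,1]$. Exchanging the players has defect $0$. Adding $1$ to both positions has defect at most $8\cdot10^7\epsilon/R\le\epsilon/(cm)$.

Suppose that both relabelings move an $\epsilon$-Nash equilibrium $\pi$ by at most $\epsilon$. Then $\mathrm{TV}(\pi^1,\pi^2)\le\epsilon$. Since $U$ takes values in an interval of length $21$,
$$\max_aU(a,\pi^1)-U(\pi^1,\pi^1)\le10^{-7}+42\epsilon\le2\cdot10^{-7}.$$
By Markov's inequality, the actions that fall more than $\gamma/2$ short of this maximum have $\pi^1$-mass at most $4\cdot10^{-5}$. Delete them and renormalize to obtain $x$.

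Every action in the support of $x$ is then within $\gamma/2+42\cdot4\cdot10^{-5}<\gamma$ of maximizing $U(\cdot,x)$. By $(*)$, every position has $x$-mass at most $(\epsilon+1/201)/(1-4\cdot10^{-5})<\gamma$. This contradicts Lemma B.2, and completes the proof of Theorem 3.1. ∎
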